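# A Short Proof of the Certificates for Validation-Gated Agent Evolution via Affine Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-evolving agent that tests every update on one validation panel may overfit that panel. Wang et al. (2026) bound the resulting population loss of all accepted updates by a Bennett radius with range $1+\gamma$, although a centered paired score can be as large as $2$. Their justification of the smaller range differentiates a tail exponent and leaves a condition to be checked numerically. We replace it with one affine map, which contracts the scores toward their upper limit. Together with a standard union bound, this proves their adaptive-validation theorem with its original constants, for all parameters and simultaneously in $\gamma$.

The same lemma proves their gain certificate and bounds drawdown without a union bound over checkpoints. Their drawdown inequality is false without a side condition. We give a counterexample and recover the inequality under a condition that their numerical example satisfies.

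## 1 Introduction

In validation-gated evolution, an agent proposes changes to a bank of textual skills and keeps those that raise its score on a fixed panel. Later proposals respond to earlier verdicts, so they are not independent of the panel. Wang et al. (2026) analyze this process for their system VALVE. We take their Theorem 3 as the main theorem, since it is the one that confronts this dependence. It gives a lower bound on the population gain of every accepted update.

The theorem has two ingredients. One is a count of verdict histories, which is standard. The other is the range in the deviation bound. A paired score $Y\in[-1,1]$ with unknown mean $\nu$ satisfies $Y-\nu\le1-\nu$. The theorem uses the range $1+\gamma$, which is justified when $\nu\ge-\gamma$. But $\nu\ge-\gamma$ is part of what must be certified.

The original proof handles $\nu<-\gamma$ by differentiating Bennett's exponent in $\nu$. This produces a transcendental inequality, which the authors report checking for their own configurations. Where it is unchecked, they fall back on the range $2$ (their Remark 1).

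We change the variables instead. If $\nu<-\gamma$, move every score toward $1$ by a common factor until the mean equals $-\gamma$. The scores increase, their variance does not, and their range becomes $1+\gamma$. Bennett's inequality then applies as it stands.

This paper contributes the following.

- **A short proof of the adaptive-validation guarantee.** The whole argument, including a proof of Bennett's inequality, is in Appendices A.1 and A.4. It needs no analysis of the exponent as a function of the mean, no numerical check, and no convergence theorem.
- **Gain and drawdown from one comparison each.** The same lemma gives the original gain certificate and a drawdown radius that does not depend on the number of checkpoints.
- **A correction.** We do not prove the original drawdown inequality in its unrestricted form, because that form is false (Proposition 1). Theorem 2 recovers it under an explicit side condition.

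## 2 Related Work

**Adaptive reuse of a holdout.** Taking a union bound over the possible transcripts of an adaptive analyst goes back to Blum and Hardt (2015) and Dwork et al. (2015). Bertran et al. (2026) count one-bit transcripts by the positions of their improvements and use Hoeffding and binomial tails. Sun et al. (2026) spread an error budget over promotion histories, with sign tests in their main result. They also absorb evaluation randomness into each sample, as we do. Closest to our work, Wang et al. (2026) combine the count with a reduced-range Bennett radius, which those other statements do not supply. The model, the weights $\delta/(k(k+1))$, and the target statements below are theirs. We claim no novelty for the counting. Our simplification concerns the deviation bound to which it is applied.

**Deviation bounds with an unknown mean.** Our analytic tool is the inequality of Bennett (1962), with its classical proof (see Boucheron et al., 2013). Arora and Zhang (2021) treat a radius that depends on the unknown mean by a fixed-point argument. Fan et al. (2012) allow means below a threshold, but measure second moments about that threshold. Here that would replace $s^2$ by $s^2+(\nu+\gamma)^2$. Dominating a distribution by one on the boundary of a one-sided hypothesis is a familiar device in testing, and the affine map is a way of doing so that preserves the variance bound. Finally, our single drawdown comparison is an instance of the intersection–union principle (Berger, 1982).

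## 3 Certificates for Validation-Gated Evolution

Sec. 3.1 recalls the model and states the one lemma. Sec. 3.2 treats gain and drawdown, and Sec. 3.3 treats the reused panel. Theorems are numbered as in Wang et al. (2026), and Appendix A contains all proofs.

### 3.1 Problem setup and deviation bound

**Problem setup.** Tasks have distribution $\mathcal D$. A rollout of the agent with bank $\mathcal B$ either succeeds or fails, and $F_{\mathcal D}(\mathcal B)$ is its success probability on a random task. Let $\widehat u_{\mathcal B',\mathcal B}(x)\in[-1,1]$ be the success frequency of $r$ rollouts on task $x$ with $\mathcal B'$, minus that with $\mathcal B$. For fixed banks, its mean is $F_{\mathcal D}(\mathcal B')-F_{\mathcal D}(\mathcal B)$.

**Gate.** A move $m$ has population gain $g_{\mathcal D}(m\mid\mathcal B):=F_{\mathcal D}(m(\mathcal B))-F_{\mathcal D}(\mathcal B)$. Its measured gain $\widehat g_V(m\mid\mathcal B)$ is the average of $\widehat u_{m(\mathcal B),\mathcal B}$ over a panel $V=(x_1,\dots,x_n)$. Fix a horizon $T$, a margin $\rho>0$, and $\delta\in(0,1)$. In round $t=1,\dots,T$, the agent proposes $m_t$, and

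$$
\mathcal B_t=\begin{cases}m_t(\mathcal B_{t-1})&\text{if }\widehat g_V(m_t\mid\mathcal B_{t-1})\ge\rho,\\ \mathcal B_{t-1}&\text{otherwise.}\end{cases}\tag{1}
$$

The protocol either redraws the rollouts of the current bank each round or caches them until the bank changes. A separate set $\mathcal H$ of $n_{\mathcal H}$ tasks serves only for evaluation. The hypotheses of Wang et al., with the rollout randomness written out, are as follows.

**Assumption 1** (Independence and variance). Let $\omega_i$ consist of $x_i\sim\mathcal D$ and the random seeds of all rollouts on $x_i$. Let $\xi$ be the remaining randomness of the run, including the adaptation stream.

- The $\omega_i$ are i.i.d. and independent of $\xi$. The evaluation tasks, drawn from $\mathcal D$ with their own seeds, are i.i.d. and independent of the run.
- Each $m_t$ is an arbitrary function of $\xi$ and the earlier verdicts.
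- For each fixed pair of banks compared under some sequence of verdicts, $\widehat u$ has variance at most $\sigma^2$ on the panel and at most $\sigma_{\mathcal H}^2$ on the evaluation set.

**Deviation bound.** For $M,L,s>0$, the Bennett radius is

$$
b_M(N,L,s^2):=\frac{s^2}{M}\,\mathrm h^{-1}\!\Big(\frac{M^2L}{Ns^2}\Big),\qquad \mathrm h(v):=(1+v)\ln(1+v)-v\quad(v\ge0).
$$

**Lemma 1** (Bennett bound with a floor). *Let $Y_1,\dots,Y_N\le1$ be i.i.d. with mean $\nu$, variance at most $s^2$, and average $\overline Y$. With probability at least $1-e^{-L}$,*

$$
\max\{\nu,-\gamma\}>\overline Y-b_{1+\gamma}(N,L,s^2)\qquad\text{for all }\gamma\ge0.\tag{2}
$$

The inequality is strict. Hence, whenever its right-hand side is at least $-\gamma$, the maximum must equal $\nu$, and (2) is a lower bound on $\nu$ itself.

### 3.2 Convergence, gain, and drawdown

We first record the deterministic bound on the number of updates.

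**Theorem 1** (Fixed-panel convergence). *If the panel score $\widehat F_t$ of the current bank is cached, then it is nondecreasing, and so is largest at $t=T$. The number $K$ of accepted moves is at most $\lfloor(1-\widehat F_0)/\rho\rfloor\le\lfloor1/\rho\rfloor$, and at most $K+1$ banks occur.*

Let $\mathcal B^{(0)},\dots,\mathcal B^{(J)}$ be checkpoints of the run, ending at the final bank, and let $A$ count the distinct ones. Define

$$
\Delta:=F_{\mathcal D}(\mathcal B^{(J)})-F_{\mathcal D}(\mathcal B^{(0)}),\qquad D_j:=F_{\mathcal D}(\mathcal B^{(j)})-F_{\mathcal D}(\mathcal B^{(J)}).
$$

Write $\widehat\Delta$ and $\widehat D_j$ for their paired estimates on $\mathcal H$. The drawdown is $\mathrm{DD}:=\max_jD_j$, and its estimate is $\widehat{\mathrm{DD}}:=\max_j\widehat D_j$.

**Theorem 2** (Certified gain and drawdown). *Under Assumption 1, each of the following holds with probability at least $1-\delta$.*

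*(a) Whenever the right-hand side is nonnegative,*

$$
\Delta\ge\widehat\Delta-b_1\big(n_{\mathcal H},\ln\tfrac1\delta,\sigma_{\mathcal H}^2\big).\tag{3}
$$

*(b) For all $\gamma\ge0$,*

$$
\min\{\mathrm{DD},\gamma\}<\widehat{\mathrm{DD}}+b_{1+\gamma}\big(n_{\mathcal H},\ln\tfrac1\delta,\sigma_{\mathcal H}^2\big).\tag{4}
$$

*In particular,*

$$
\mathrm{DD}\le\widehat{\mathrm{DD}}+b_1\big(n_{\mathcal H},\ln\tfrac A\delta,\sigma_{\mathcal H}^2\big)\tag{5}
$$

*whenever either side of (5) is at most $\ln A/\ln(1/\delta)$.*

The original proof also allows failure probability $\delta$ for each part. At $\delta=0.05$, our side condition admits certificates of up to $23$ percentage points when $A=2$, and up to $69$ when $A=8$. Wang et al. state (5) with no side condition, but some condition is necessary.

**Proposition 1** (Failure of the unrestricted drawdown bound). *There is a gated run satisfying Assumption 1, and a $\delta\in(0,1)$, for which (5) fails with probability greater than $\delta$.*

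### 3.3 Panel reuse and holdout sizing

Sorting the $k$-element subsets of $\{1,\dots,T\}$ by their largest element shows that the count used by Wang et al. is

$$
N_k:=\sum_{t=1}^T\binom{t-1}{k-1}=\binom Tk .
$$

**Theorem 3** (Adaptive-validation guarantee). *Under Assumption 1, put $L_k:=\ln\big(k(k+1)N_k/\delta\big)$. With probability at least $1-\delta$, the following holds for all $k$ and all $\gamma\ge0$ at once. If the $k$-th accepted move $m$ is applied to the bank $\mathcal B$, then*

$$
g_{\mathcal D}(m\mid\mathcal B)\ \ge\ \widehat g_V(m\mid\mathcal B)-b_{1+\gamma}(n,L_k,\sigma^2)\ \ge\ \rho-b_{1+\gamma}(n,L_k,\sigma^2),\tag{6}
$$

*provided that the middle expression is at least $-\gamma$.*

In particular, it suffices that the last expression in (6) be at least $-\gamma$. The radius is the original one, so the original sizing rule for it still applies.

**Corollary 1** (Holdout sizing). *Let $\gamma>0$, $a:=2s^2L$ and $c:=2ML/3$. Then $b_M(N,L,s^2)\le\gamma$ if $N\ge(a+c\gamma)/\gamma^2$. This includes every $N\ge\big(2c/(\sqrt{a+4c\gamma}-\sqrt a)\big)^2$.*

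## 4 Conclusion

Contracting paired scores toward their upper limit removes the unknown mean from Bennett's range without increasing the variance. Applied once to each set of acceptance times, the resulting bound proves the adaptive-validation theorem. Applied to the initial checkpoint and to the best one, it certifies gain and drawdown. As in the original analysis, the guarantees require valid variance bounds, and Theorem 3 requires that the proposer learn about the panel only through verdicts.

## Appendix A: Proofs and Numerical Details

Appendix A.1 proves Lemma 1. Appendices A.2 and A.3 cover Sec. 3.2, and Appendices A.4 and A.5 cover Sec. 3.3. The proof of the main theorem in A.4 uses only A.1.

### A.1 The deviation bound

**Bennett's inequality.** If $Z_1,\dots,Z_N$ are i.i.d. with mean $\mu$, variance at most $s^2$, and $Z_i-\mu\le M$, then

$$
\mathbb P\big(\overline Z\ge\mu+b_M(N,L,s^2)\big)\le e^{-L}.\tag{7}
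$$

We recall the classical proof. For $u\le1$ and $\lambda\ge0$,

$$
e^{\lambda u}-1-\lambda u=u^2\int_0^\lambda(\lambda-t)e^{tu}\,dt\le u^2(e^\lambda-1-\lambda).
$$

With $U_i:=(Z_i-\mu)/M$ and $w:=s^2/M^2$, this gives $\mathbb Ee^{\lambda U_i}\le\exp\big(w(e^\lambda-1-\lambda)\big)$. Markov's inequality at $\lambda=\ln(1+v)$ yields $\mathbb P(\overline U\ge wv)\le e^{-Nw\,\mathrm h(v)}$. Taking $v=\mathrm h^{-1}(L/(Nw))$ gives (7).

**Proof of Lemma 1.** Fix $\gamma$ and put $\mu:=\max\{\nu,-\gamma\}$. If $\nu\ge-\gamma$, let $Z_i:=Y_i$. Otherwise let

$$
Z_i:=1-\frac{1+\gamma}{1-\nu}\,(1-Y_i),
$$

where the fraction lies in $(0,1)$. In both cases,

$$
Y_i\le Z_i\le1,\qquad \mathbb EZ_i=\mu,\qquad \operatorname{Var}Z_i\le s^2,\qquad Z_i-\mu\le1+\gamma .
$$

Set $t_\gamma:=\mu+b_{1+\gamma}(N,L,s^2)$. By (7),

$$
\mathbb P(\overline Y\ge t_\gamma)\le\mathbb P(\overline Z\ge t_\gamma)\le e^{-L}.
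$$

The thresholds $t_\gamma$ are deterministic, so the union of the events $\{\overline Y\ge t_\gamma\}$ over all $\gamma$ is the union of an increasing sequence of them. It therefore also has probability at most $e^{-L}$. Its complement is (2). ∎

### A.2 Proof of convergence

**Proof of Theorem 1.** This is the argument of Wang et al. The cached score lies in $[0,1]$. A rejection changes neither the score nor the bank, and an acceptance raises the score by at least $\rho$. Thus $K\rho\le1-\widehat F_0$. ∎

### A.3 Proof of the gain and drawdown certificates

**Proof of Theorem 2.** Condition on the run. This fixes the checkpoints and leaves the evaluation sample i.i.d. Put $L:=\ln(1/\delta)$.

*Gain.* Apply Lemma 1 to $\widehat u_{\mathcal B^{(J)},\mathcal B^{(0)}}$ and take $\gamma=0$.

*Drawdown.* Let $j$ be the first index with $D_j=\mathrm{DD}$. It is determined by the run and does not depend on $\mathcal H$. The scores $\widehat u_{\mathcal B^{(J)},\mathcal B^{(j)}}$ have mean $-\mathrm{DD}$ and average $-\widehat D_j\ge-\widehat{\mathrm{DD}}$. Applying Lemma 1 and changing signs gives (4).

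For (5), take $\gamma=\ln A/L$ and $M=1+\gamma$, so that $ML=\ln(A/\delta)$. The function $\mathrm h^{-1}$ is concave and vanishes at $0$, so $\mathrm h^{-1}(Mx)\le M\,\mathrm h^{-1}(x)$. Hence $b_M(N,L,s^2)\le b_1(N,ML,s^2)$. By (4), $\min\{\mathrm{DD},\gamma\}$ is strictly below the right-hand side of (5). If either side of (5) is at most $\gamma$, this minimum equals $\mathrm{DD}$. ∎

**Proof of Proposition 1.** Take $p=10^{-6}$, $\delta=p^3$, $n=T=1$, $n_{\mathcal H}=4$, and any $\rho\in(0,1]$. Let each task be *rare* with probability $p$. The initial bank solves exactly the tasks that are not rare, and the single candidate solves exactly the rare ones. Their paired score has variance $4p(1-p)$, so we may take $\sigma^2=\sigma_{\mathcal H}^2=4p$. The checkpoints are the initial and final banks.

With probability greater than $p^3$, the panel task and at least two evaluation tasks are rare. On this event the candidate is accepted, $A=2$, $\widehat{\mathrm{DD}}=0$, and $\mathrm{DD}=d:=1-2p$. Since $\mathrm h(v)\ge v(\ln v-1)$,

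$$
n_{\mathcal H}\,\sigma_{\mathcal H}^2\,\mathrm h\big(d/\sigma_{\mathcal H}^2\big)\ \ge\ 4d\Big(\ln\frac d{4p}-1\Big)>45>\ln\frac2\delta .
$$

Thus $b_1\big(4,\ln(2/\delta),4p\big)<d$, and (5) fails. ∎

**Remark 1.** The error in the original argument is one of sign. An upper bound on $D_j$ needs the lower tail of $\widehat D_j$, whose range is $1+D_j$. Restricting to $D_j>0$ bounds the range of the upper tail by $1$, but not that of the lower tail.

### A.4 Proof of the reused-panel guarantee

**Proof of Theorem 3.** Condition on $\xi$. For each nonempty $S\subseteq\{1,\dots,T\}$, replay the run through round $\max S$ with the same seeds, overriding the gate so that it accepts exactly in the rounds of $S$.

In this replay, the banks, the proposals, and the choice of cached rollouts do not depend on the panel. The $i$-th paired score in round $\max S$ is therefore a fixed function of $\omega_i$, the same for each $i$. These $n$ scores are i.i.d. with variance at most $\sigma^2$, and their mean is the population gain of that round's move.

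Apply Lemma 1 to each replay with $L=L_{|S|}$. The probability that (2) fails for some $S$ is at most

$$
\sum_{k=1}^T\binom Tk e^{-L_k}=\sum_{k=1}^T\frac{\delta}{k(k+1)}<\delta .
$$

Suppose that it fails for none, and let $S$ be the set of the first $k$ acceptance times of the actual run. The run and this replay receive the same verdicts through round $\max S$, so they make the same proposals and measurements. The $k$-th accepted move thus satisfies

$$
\max\{g_{\mathcal D}(m\mid\mathcal B),-\gamma\}>\widehat g_V(m\mid\mathcal B)-b_{1+\gamma}(n,L_k,\sigma^2)\qquad\text{for all }\gamma\ge0 .
$$

When the right-hand side is at least $-\gamma$, this gives the first inequality of (6). The second follows from the gate (1). Averaging over $\xi$ completes the proof. ∎

### A.5 Proof of the sizing bound

**Proof of Corollary 1.** We have $\mathrm h(v)\ge v^2/(2+2v/3)$. Indeed, both sides vanish together with their first derivatives at $0$, and their second derivatives satisfy $(1+v)^{-1}\ge(1+v/3)^{-3}$. So $N\ge(a+c\gamma)/\gamma^2$ implies

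$$
\frac{Ns^2}{M^2}\,\mathrm h\Big(\frac{M\gamma}{s^2}\Big)\ge\frac{N\gamma^2}{2s^2+2M\gamma/3}\ge L,
$$

which says that $b_M(N,L,s^2)\le\gamma$. The second threshold equals $(\sqrt{a+4c\gamma}+\sqrt a)^2/(4\gamma^2)$, which is at least $(a+c\gamma)/\gamma^2$. ∎

### A.6 Numerical comparison

Wang et al. use $n_{\mathcal H}=100$, $\sigma_{\mathcal H}^2=0.025$, $\delta=0.05$, $A=8$, and $\widehat{\mathrm{DD}}=0.0092$, and report $\mathrm{DD}\le0.075$. This is below $\ln8/\ln20\approx0.69$, so Theorem 2 justifies their use of (5) at these inputs.

The bound (4) is sharper here. Take $\gamma=0.06$. Then

$$
\frac{100\cdot0.025}{1.06^2}\;\mathrm h\Big(\frac{1.06\cdot0.0485}{0.025}\Big)>3.02>\ln20,
$$

so $b_{1.06}(100,\ln20,0.025)<0.0485$. The right-hand side of (4) is below $0.0577<\gamma$. The same inputs therefore certify a drawdown of at most $5.8$ points, compared with $7.5$.
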